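# Opaque Selling with Finite Inventories: A Policy with Vanishing Revenue Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Xiao and Zhang (2022) study a seller who offers physical goods and opaque goods (OGs) from finite inventories, and who controls both the offer set and the fulfillment of OGs. Their fluid policy loses $o(k)$ in revenue when demand and inventories are scaled by $k$. The best related guarantees under customer choice bound the loss by a constant, under nondegeneracy or restrictions on the choice model. We show that in their model the absolute loss can be made arbitrarily small. Our policy follows shortened fluid plans until the remaining demand and inventories are at most $L$, and then follows the dynamic program. For any fixed products, prices and choice probabilities, there is a $\gamma>0$ such that, for all large $L$, the loss against the optimal policy is at most $L^{-\gamma}$. The bound holds for every horizon and every initial inventory, with no nondegeneracy assumption. We also show that the optimal revenue of the $k$-scaled problem is $kR^*-\alpha\sqrt k-\beta+o(1)$, where $R^*$ is the fluid revenue.

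**Keywords:** Opaque Selling; Customer Choice; Vanishing Revenue Loss; Degeneracy; Dynamic Programming.

## 1 Introduction

An opaque good is a promise to deliver one item from a stated list, with the item chosen by the seller. Travel sites sell hotel rooms in this way, and retailers sell grab bags. A seller who uses OGs must decide over time which products to show and which physical good to hand over. The dynamic program for these decisions tracks every inventory vector, so it grows quickly with the size of the market.

Liu et al. (2022) replace the dynamic program by a fluid problem. Their main result, Theorem 2, states that the resulting policy loses a vanishing *fraction* of the optimal revenue in large markets. Re-solving the fluid problem can reduce the loss to a constant (Jasin and Kumar, 2012; Li et al., 2026).

A small example shows why re-solving need not do better than a constant. Two goods are priced at 5 and 2. A customer who is shown one good buys it with probability $1/2$. A customer who is shown both buys each with probability $1/3$. The seller expects $12k$ customers and stocks $5k$ and $12k$ units. Suppose that, late in the season, he has one unit of good 1, plenty of good 2, and between one and two expected arrivals left. The fluid problem tells him to show good 1 alone, although showing both goods is strictly better. We prove that every policy that always follows the re-solved fluid problem loses at least a fixed positive amount in this example, for all large $k$.

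A natural remedy is to use the dynamic program near the end of the season. It is not clear that this suffices. The revenue lost at the end depends on which goods run out first and on the stock held at that moment. An optimal seller may prepare for these events, or sell out some goods, long before the end. The order of stockouts matters especially for OGs, because an OG must be withdrawn once any of its goods runs out. Can a terminal window of bounded size recover almost everything that such preparation achieves?

We show that it can. Call the products, their prices and the choice probabilities the *catalog*. We work in the model of Liu et al. (2022), in which arrivals are Poisson and each sale uses one unit of one good. We make two contributions.

First, we construct policies $\pi_L$ such that, for every catalog and all large $L$,
$$\sup_{\text{horizons, inventories}}\big(\text{optimal revenue}-\text{revenue of }\pi_L\big)\le L^{-\gamma}$$
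(Theorem 1). The exponent $\gamma>0$ and the threshold for $L$ depend only on the catalog. With $m$ goods, the policy uses a dynamic program on $(L+1)^m$ inventory vectors, whatever the size of the market. It also solves $O(\log\log k)$ linear programs in the $k$-scaled problem. The choice model is arbitrary, and the fluid problem may be degenerate or have many solutions.

Second, we expand the optimal revenue of the $k$-scaled problem up to a vanishing error (Theorem 2).

Section 2 reviews related work, and Section 3 presents the model. Section 4 defines the policy and bounds its loss. Section 5 gives the expansion and returns to the example. Section 6 concludes. Proofs are in the appendices.

## 2 Literature Review

Fay and Xie (2008) explain how probabilistic goods segment a market, and Gallego and Phillips (2004) study the related flexible products. Xiao and Chen (2014) consider dynamic probabilistic selling of two goods. Liu et al. (2022) allow many goods and many OGs, and extend the fluid analysis of Liu and van Ryzin (2008) to this setting. We keep their model and strengthen their asymptotic guarantee.

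A second stream of work seeks bounded loss. When the seller sees a request before accepting it, Arlotto and Gurvich (2019), Bumpensanti and Wang (2020) and Vera and Banerjee (2021) obtain bounded loss without nondegeneracy. Wang and Wang (2022) obtain bounded loss against the optimal policy for continuous prices. Under customer choice, Jasin and Kumar (2012) prove bounded loss when the fluid problem is nondegenerate. Vera et al. (2021) treat degenerate problems. As Li et al. (2026) explain, the revised form of that assortment result restricts how offer sets share resources.

The closest result is that of Li et al. (2026). For multinomial logit choice they prove bounded loss against the optimal policy, uniformly in the horizon and inventories and without nondegeneracy. They also approximate the optimal revenue within a constant by a Gaussian smoothing of the fluid value. They allow products that use several resources, which we do not. In the opaque selling model we replace the constant by an arbitrarily small amount, for every choice model. We know of no earlier guarantee of this kind under customer choice.

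Several of our tools are borrowed. The first phase of our policy adapts the infrequent re-solving with thresholds of Bumpensanti and Wang (2020). Its analysis follows their idea, and that of Vera and Banerjee (2021), of taking only decisions that remain optimal in hindsight. Our upper bound is an information relaxation in the sense of Brown et al. (2010). We represent sales by the classical random time change (Ethier and Kurtz, 1986, Chapter 6). Gamma depletion times also appear in the proofs of Liu et al. (2022), and the smoothed fluid value they lead to here is analogous to the benchmark of Li et al. (2026). The main new step is Proposition 2, which compares problems of very different sizes with a vanishing error.

## 3 Model Formulation

We first recall the problem and then rewrite it so that time and inventories are treated alike.

### 3.1 Problem Description

A seller holds $Q_i$ units of physical good $i\in\mathcal M=\{1,\dots,m\}$ for a season $[0,T]$. There is no replenishment and no salvage value. Each product $j$ in a finite set $\mathcal N$ has a price $r_j\ge0$ and a nonempty list $A_j\subseteq\mathcal M$ of goods. Let $\bar r=\max_jr_j$.

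Customers arrive in a Poisson process of rate $\lambda$. When $S\subseteq\mathcal N$ is offered, a customer buys $j\in S$ with probability $P_j(S)$, and otherwise leaves. The seller fulfills a sale of $j$ with one unit of a good of his choice in $A_j$. The *honesty constraint* of Liu et al. (2022) allows him to offer $j$ only while every good in $A_j$ is in stock. We do not need their regularity assumptions on $P_j(S)$.

Throughout, $\|\cdot\|$ is the maximum norm, and distances and balls refer to it. The letters $c,C$ denote positive constants that depend only on the catalog and may change from line to line. "Large" means above a threshold that depends only on the catalog.

### 3.2 The MDP Formulation

The state is $x=(x_0,x_1,\dots,x_m)=(t,y)$, where $t$ is the expected number of remaining arrivals and $y$ is the inventory vector. A vector is *integral* if its inventory coordinates are integers.

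A *selling action* $a$ consists of a set $S$ and a fulfilling good $i(j)\in A_j$ for each $j\in S$. Its *column* $q(a)\in\mathbb R^{m+1}_+$ and its revenue rate are
$$q_0(a)=1,\qquad q_i(a)=\sum_{j\in S:\,i(j)=i}P_j(S),\qquad r(a)=\sum_{j\in S}r_jP_j(S).$$
Let $G(a)=\{0\}\cup\bigcup_{j\in S}A_j$. The action is *allowed* at $x$ if $x_i>0$ for all $i\in G(a)$. The optimal expected revenue $V$ satisfies $V(0,y)=0$ and
$$\partial_tV(t,y)=\max_{a\text{ allowed}}\Big\{r(a)-\sum_{i\in\mathcal M}q_i(a)\Delta_iV(t,y)\Big\},\tag{1}$$
where $\Delta_iV(t,y)=V(t,y)-V(t,y-e_i)$. This is equation (6) of Liu et al. (2022). We write $V_\pi$ for the expected revenue of a policy $\pi$.

For each good $i$ we add a *write-off* action with $q(a)=e_i$, $r(a)=0$ and $G(a)=\{i\}$. Actions run on an auxiliary clock $s$. While $a$ is played, $x_0$ falls at speed $q_0(a)$, and each inventory $x_i$ makes unit downward jumps at rate $q_i(a)$. A write-off uses no selling time and amounts to ignoring some units, so it does not change $V$. The write-offs and the empty offer are the *unit actions*. Using them, we let every policy play until $x=0$. Its expected revenue is $\mathbb E\int r(a_s)\,ds$.

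We construct the process as follows. Let $E_{ih}$ be independent exponential variables of mean one, and let $\Gamma_i(y)=E_{i1}+\dots+E_{iy}$. The initial *exposure vector* is
$$X=(t,\Gamma_1(y_1),\dots,\Gamma_m(y_m)).$$
The remaining exposure $X(s)$ starts at $X$ and moves with velocity $-q(a_s)$. The inventory $x_i(s)$ is the least $y$ with $\Gamma_i(y)\ge X_i(s)$.

The seller sees $x(s)$ but not $X(s)$. Given his history at a stopping time, the $X_i(s)$, $i\in\mathcal M$, are independent Gamma variables with shapes $x_i(s)$. Under every policy, the total durations $T_a$ of the actions satisfy
$$\sum_aT_aq(a)=X.\tag{2}$$

**Lemma 1.** *There is a random variable $\nu\ge1$, depending only on the $E_{ih}$, with $\mathbb P(\nu>\ell)\le Ce^{-c\ell^{1/5}}$ and the following property. Under any policy and at any $s$, if $n>\nu$ and $\|x(s)\|\le n$, then $\|X(s)-x(s)\|\le n^{3/5}$.*

## 4 The Buffered Fluid Policy and Its Asymptotic Optimality

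Section 4.1 records properties of the fluid problem. Section 4.2 defines the policy, and Section 4.3 bounds its loss.

### 4.1 The Fluid Control Problem

For $x\in\mathbb R^{m+1}_+$, let
$$\Phi(x)=\max\Big\{\sum_ar(a)\tau_a:\ \sum_a\tau_aq(a)=x,\ \tau\ge0\Big\}.\tag{3}$$
The function $\Phi$ is concave and positively homogeneous, and $0\le\Phi(x)\le\bar rx_0$. Randomized fulfillment is a mixture of our actions, so $\Phi(\lambda T,Q)$ is the fluid revenue $R^*$ of Liu et al. (2022). Fix an order of the actions, and let $\tau(x)$ be the lexicographically largest optimal solution.

We will separate small coordinates from large ones. For a nonempty $J\subseteq\{0,\dots,m\}$ with complement $I$, write $x=(u,v)$ with $u=x_I$ and $v=x_J$. Put $\varphi(v)=\Phi(0,v)$, where the zero stands for $u=0$. A *wall* is a hyperplane of $\mathbb R^J$ spanned by columns that are supported in $J$. Let $\delta(v)$ be the distance from $v$ to the union of the walls.

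**Lemma 2.**

*(i) If $\tau'\ge0$ is supported within the support of $\tau(x)$, then $\tau'=\tau(\sum_a\tau'_aq(a))$. The columns in the support of $\tau(x)$ are linearly independent.*

*(ii) The map $x\mapsto\tau(x)$ is Lipschitz.*

*(iii) Let $v\ge0$ and $\delta(v)>0$, and let $B(v)$ be the support of $\tau(0,v)$. Its columns form a basis of $\mathbb R^J$, and $\tau_a(0,v)\ge\delta(v)$ for $a\in B(v)$. Also, $B(v')=B(v)$ whenever $\|v'-v\|<\delta(v)$.*

We write $\operatorname{cone}(B)$ for the cone generated by the columns of such a basis $B$.

### 4.2 The Buffered Fluid Policy

Goods with no initial stock are deleted beforehand, together with the products that contain them.

**Definition 1 (Buffered Fluid Policy $\pi_L$).** *Fix an integer $L\ge2$.*

*First phase. While $n=\|x\|>L$, carry out a stage: compute $\tau(x)$ and play each action $a$, in the fixed order, for the duration $(\tau_a(x)-n^{3/4})^+$. If an action is not allowed while it is due, or if the stage ends at a state of norm above $n^{4/5}$, abandon the season by playing unit actions until the state is $0$.*

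*Second phase. Once the first phase ends, follow the optimal policy given by (1).*

Abandonment is rare and serves only to simplify the analysis. Any feasible continuation earns at least as much. The first phase has at most $\lceil\log_{5/4}(\log\|x\|/\log L)\rceil$ stages when it starts from $\|x\|>L$. The second phase needs (1) only for $t\le L$ and $y\in\{0,\dots,L\}^m$.

The buffer $n^{3/4}$ has two effects. It keeps the seller's decisions optimal for the unobserved exposure vector, and it leaves him well inside a basis cone.

**Proposition 1.** *There is an $\eta_0>0$, depending only on the catalog, such that the following holds for large $\ell$. Let $\pi_\ell$ start from a positive state $(u,v)$ with $\|u\|\le\ell^{3/5}$ and $\|v\|>\ell$. Let $(u^+,v^+)$ be the state at the end of the first phase.*

*(i) The expected revenue of the first phase is at least $\mathbb E\varphi(X_J)-\mathbb E\varphi(v^+)-\bar r\,\mathbb E[\nu\mathbb I_{\{\nu>\ell\}}]$.*

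*(ii) If $\nu\le\ell$ and $\delta(X_J)\ge\ell$, then $u^+=u$, $\|v^+\|\ge\sqrt\ell$, and the ball of radius $\eta_0\|v^+\|$ about $v^+$ lies in $\operatorname{cone}(B(X_J))$.*

### 4.3 Asymptotic Optimality

We must show that no policy, however early it prepares, ends the season appreciably better than a seller who starts well inside a basis cone. This needs three notions.

**Costs.** A vector $w\in\mathbb R^{m+1}$ is dual feasible for (3) if $\rho(a):=w\cdot q(a)-r(a)\ge0$ for all $a$. The unit actions then give $w\ge0$. For each $J$ and each basis $B=B(v)$, fix an optimal dual solution $w^B$ at one such point $(0,v)$. By complementary slackness, $\rho=0$ on $B$. Hence $\varphi(v')=w^B_J\cdot v'$ on $\operatorname{cone}(B)$. Let $\mathcal W$ be the finite set of these vectors.

Given $w\in\mathcal W$, call $\sum_a\rho(a)T_a$ the *cost* of a policy. By (2), the cost equals $w\cdot X-\sum_ar(a)T_a$, so it lies in $[0,w\cdot X]$. The least expected cost from $x$ is therefore
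$$f(x)=w\cdot x-V(x),\qquad 0\le f(x)\le C\|x\|.\tag{4}$$

**A relaxed system.** Fix an integer $M$. In the *$M$-relaxed system*, inventories take values in $\{0,\dots,M\}\cup(M,\infty)$. Above $M$, inventory $i$ falls deterministically at speed $q_i(a)$. From $M$ downward it jumps as before. Its exposure is $X_i=(x_i-M)^++\Gamma_i(\min\{x_i,M\})$, and (2) still holds.

Let $V_M$ be the optimal revenue of this system, and let $F(x)=w\cdot x-V_M(x)$ be its least expected cost. Then $F=f$ at states with no inventory above $M$. Revealing all $E_{ih}$ with $h>M$ turns the true system into the relaxed one. Thus
$$V(x)\le\mathbb EV_M(\bar x),\qquad\text{where }\bar x=\mathbb E[X\mid E_{ih},\,h>M].\tag{5}$$

**Central vectors.** Let $K_J(u)\subseteq\mathbb R^J_+$ be the cone generated by the columns of the actions $a$ such that $\rho(a)=0$, $q(a)$ is supported in $J$, and $u_i>0$ for all $i\in G(a)\cap I$. These actions move $v$ at no cost and leave $u$ unchanged. Through the honesty constraint, the cone depends on which coordinates of $u$ are zero.

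Consider the cones $\operatorname{cone}(B)$ and, for each $w$ and $J$, all intersections of cones $K_J(u)$. There are finitely many. Fix $\eta\in(0,\eta_0]$ so that each of them with nonempty interior contains a ball of radius $4\eta$ about a vector of norm one. We call $v\ne0$ *central* in a cone if the ball of radius $\eta\|v\|$ about $v$ lies in that cone.

**Proposition 2.** *There is an integer $\kappa\ge2$, depending only on the catalog, such that the following holds for all large integers $N$, all $M\ge N^\kappa$, all $w\in\mathcal W$ and all nonempty $J$. Let $(u,v)$ be a relaxed state with $\|u\|\le N$ and $\min_jv_j\ge N^\kappa$. Let $\tilde v$ be integral and central in $K_J(u)$, with $\|\tilde v\|\ge N^\kappa$. Then*
$$f(u,\tilde v)\le F(u,v)+1/N.$$

There is no upper bound on $v$ in Proposition 2. A central state of moderate size is thus almost as good as an arbitrarily large state, even when the latter comes with advance information.

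For positive $u$ with $\|u\|\le N$, define
$$\psi_B=\inf\big\{V(u,\tilde v)-\varphi(\tilde v):\ \tilde v\text{ integral and central in }\operatorname{cone}(B),\ \|\tilde v\|\ge N^\kappa\big\}.$$
Propositions 1 and 2 place the optimal revenue and the revenue of our policy near the same number.

**Proposition 3.** *Let $N$ be large and $\ell=N^{2\kappa}$. Let $x=(u,v)$ be a positive state with $\|u\|\le N$ and $\min_jv_j\ge N^{10\kappa}$. Put $\Psi=\mathbb E[\varphi(X_J)+\psi_{B(X_J)}]$. Then*
$$\Psi-1/N\le V_{\pi_\ell}(x)\le V(x)\le\Psi+2/N.$$

Every positive state outside the terminal window can be split in this way for a suitable $N$. This gives the main result. Write $V^{k*}=V(k\lambda T,kQ)$ and $V^k_\pi=V_\pi(k\lambda T,kQ)$.

**Theorem 1.** *For every catalog there are $\gamma>0$ and $L_0$ such that, for all $L\ge L_0$,*
$$\sup_{t\ge0,\ y\in\mathbb Z^m_+}\big\{V(t,y)-V_{\pi_L}(t,y)\big\}\le L^{-\gamma}.\tag{6}$$
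*In particular, for any $\lambda,T,Q$ and any sequence $L_k\to\infty$,*
$$\lim_{k\to\infty}\big(V^{k*}-V^k_{\pi_{L_k}}\big)=0.\tag{7}$$

In Theorem 2 of Liu et al. (2022), the loss vanishes after division by $V^{k*}$. In (7) no division is needed, and $L_k$ may grow as slowly as we like.

For a fixed catalog, a loss of $\varepsilon$ needs a table whose size is polynomial in $1/\varepsilon$ and independent of the horizon and inventories. To see this, take $L$ of order $\varepsilon^{-1/\gamma}$, cut $[0,L]$ into slots of length $\Delta$, and serve only the first arrival in each full slot. Such a seller can imitate the optimal policy by simulating the choices of the customers he skips. He skips at most $(L+1)\Delta$ customers on average. The discrete-time dynamic program therefore adds at most $\bar r(L+1)\Delta$ to the loss.

## 5 An Approximation of the Optimal Revenue

Proposition 3 also determines the optimal revenue up to a vanishing error. Let $W^*$ be the set of optimal dual solutions of (3) at $(\lambda T,Q)$, and let $Z_1,\dots,Z_m$ be independent standard normal variables.

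**Theorem 2.** *Fix a catalog, $\lambda T>0$ and a positive integer vector $Q$. There are constants $\beta\in\mathbb R$ and $\gamma'>0$ such that, as $k\to\infty$,*
$$V^{k*}=kR^*-\alpha\sqrt k-\beta+O(k^{-\gamma'}),\qquad \alpha=\mathbb E\max_{w\in W^*}\sum_{i\in\mathcal M}w_i\sqrt{Q_i}\,Z_i.$$

The constant $\beta$ is given in (13) below. If the dual solution is unique, then $\alpha=0$, and the gap between the fluid revenue and the optimal revenue converges to a finite limit.

We now return to the example of Section 1. Call a policy *certainty-equivalent* if it makes no write-offs during the season and always offers a set that has positive duration in some optimal fluid solution at the current state. This covers sampling a set from the current fluid solution, as well as choosing the set with the longest duration, under any tie-breaking rule.

**Proposition 4.** *In the example of Section 1, there is a $c>0$ such that $V^{k*}-V^k_\pi\ge c$ for all large $k$ and all certainty-equivalent policies $\pi$.*

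So (7) cannot be obtained by a sharper analysis of such policies.

## 6 Concluding Remarks

For a fixed catalog, opaque selling can be controlled to any absolute accuracy with a few linear programs and one dynamic program whose size does not depend on the market. The result allows arbitrary choice probabilities, degenerate fluid problems and the honesty constraint.

The guarantee is asymptotic in $L$. The exponent that our proof gives is very small and depends on the catalog, and we make no claim about the window needed in practice. The table is exponential in the number of goods, and (3) has one column per action. Finding the best exponent is one direction for future work. Another is to treat products that use several units or several goods, since (2) relies on each sale using a single unit.

## Appendix A: The Fluid Problem and the First Phase

We use the following Chernoff bound. If $Y$ is a Poisson variable or a unit-scale Gamma variable with mean at most $n$, then
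$$\mathbb P(|Y-\mathbb EY|\ge z)\le2e^{-cz^2/n},\qquad 0\le z\le n.\tag{8}$$

**Proof of Lemma 1.** Let $\nu$ be the supremum of $1$ and of the real numbers $n\ge1$ for which
$$1+\max_{i\in\mathcal M,\ y\le n}|\Gamma_i(y)-y|>n^{3/5}.$$
The tail bound follows from (8) and a union bound over $i$, $y$ and $\lfloor n\rfloor$. If $x_i(s)=y\ge1$, then $\Gamma_i(y-1)<X_i(s)\le\Gamma_i(y)$. If $x_i(s)=0$, then $X_i(s)=0$. This gives the stated property. □

**Proof of Lemma 2.** (i) Order solutions first by revenue and then lexicographically. Suppose that $\tau''$ has the same right-hand side as $\tau'$ and beats it. For small $\epsilon>0$, the vector $\tau(x)+\epsilon(\tau''-\tau')$ is then feasible at $x$ and beats $\tau(x)$, a contradiction. A linear dependence among the columns would give two different vectors $\tau'$ with the same right-hand side, which we have just excluded.

(ii) By (i), $\tau$ is linear on each closed cone generated by the columns of a support. Finitely many such cones cover the orthant. Any segment splits into finitely many pieces, each within one cone.

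(iii) The columns include the unit vectors, so every proper subspace of $\mathbb R^J$ spanned by columns lies in a wall. Hence the columns of $B(v)$ span $\mathbb R^J$. For $a\in B(v)$, the point $v-\tau_a(0,v)q(a)$ lies on a wall, and $\|q(a)\|=1$. So $\tau_a(0,v)\ge\delta(v)$. The boundary of $\operatorname{cone}(B(v))$ lies in the walls. Thus $v'$ is interior to this cone, and (i) gives $B(v')=B(v)$. □

**Proof of Proposition 1.** Call a stage *regular* if its starting norm $n$ exceeds $\nu$. Consider a regular stage that starts at clock time $s$ from a positive state $x$ whose $I$-part is still $u$. Let $\tau^H=\tau(0,X_J(s))$. Lemma 1 and $\|u\|\le n^{3/5}$ give $\|x-(0,X_J(s))\|\le n^{3/5}$. By Lemma 2(ii), $\|\tau(x)-\tau^H\|\le n^{3/4}/2$.

Let $b_a=(\tau_a(x)-n^{3/4})^+$ be the planned durations. It follows that
$$0\le\tau^H_a-b_a\le2n^{3/4}\ \text{ for all }a,\qquad \tau^H_a-b_a\ge\tfrac12n^{3/4}\ \text{ if }b_a>0.\tag{9}$$
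So $\tau^H-b$ has the same support as $\tau^H$, and only actions in this support are played. These actions do not change $u$. Every coordinate of the exposure stays positive, so all of them remain allowed.

By Lemma 2(i), $\tau^H-b$ is the selected solution for the new exposure. Hence $\varphi(X_J(\cdot))$ falls during the stage by exactly $\sum_ar(a)b_a$.

Some $b_a$ is positive, because $\max_a\tau_a(x)\ge n/(m+1)$. By (9) and Lemma 1, the new state $(u,v')$ satisfies
$$\tfrac14n^{3/4}\le\|v'\|\le3(m+1)n^{3/4}.\tag{10}$$
Its norm is at most $n^{4/5}$, so the season is not abandoned. By induction, these conclusions hold up to the first stage that is not regular.

(i) If some stage is not regular, then $\nu>\ell$. At the start of the first such stage, $\varphi(X_J(s))\le\bar rn\le\bar r\nu$. Let $\sigma$ be the end of the first phase. On every path,
$$\int_0^\sigma r(a_s)\,ds+\varphi(X_J(\sigma))\ge\varphi(X_J)-\bar r\nu\mathbb I_{\{\nu>\ell\}}.$$
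The conditional mean of $X_J(\sigma)$ given the history is $v^+$. By concavity, $\mathbb E\varphi(X_J(\sigma))\le\mathbb E\varphi(v^+)$, and (i) follows.

(ii) All stages are now regular. Let $n>\ell$ be the starting norm of the last one. By (10), $\sqrt\ell\le n^{3/4}/4\le\|v^+\|\le\ell$.

Take $a\in B(X_J)$. If $a$ was never played, then $\tau_a(0,X_J(\sigma))\ge\ell$ by Lemma 2(iii). Otherwise this duration is at least $n^{3/4}/2$, by (9) for the last stage that played $a$. In both cases it is at least $n^{3/4}/4$. So a ball of radius $cn^{3/4}$ about $X_J(\sigma)$ lies in $\operatorname{cone}(B(X_J))$. Since $\|v^+-X_J(\sigma)\|\le n^{3/5}$, the claim follows from (10). □

## Appendix B: Comparing Problems of Different Sizes

Fix $w\in\mathcal W$. A quantity is *negligible* if it is $O(N^{-b})$ for every $b$, uniformly over the states considered. The implied constants, and the threshold for $N$, may depend on the fixed exponents $\theta$ below. In every application these exponents depend only on the catalog.

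The proof of Proposition 2 uses three lemmas. The first moves the state close to a target at no cost.

**Lemma 3.** *Fix $\theta$ and let $N$ be large. Let $(u,v)$ be integral, with $\|u\|\le N$ and $v$ central in $K_J(u)$. Let $v^\circ\ge0$ be integral with $\|v^\circ\|\le\min\{N^\theta,\eta\|v\|/2\}$. At zero cost, the seller can reach a state $(u,v')$ such that*
$$\mathbb E\big[(N+\|v'\|)\,\mathbb I_{\{v'-v^\circ\notin[0,N]^J\}}\big]$$
*is negligible. In particular, $f(u,v)\le C_1N$ for a constant $C_1$ that depends only on the catalog.*

*Proof.* Let $K=K_J(u)$, and let $d$ be a vector of norm one whose $4\eta$-ball lies in $K$. The difference $z=v-v^\circ$ has the property that the ball of radius $\eta\|z\|/2$ about $z$ lies in $K$. We maintain this property until $\|z\|\le N$, and then stop.

If $n=\|z\|>N$, then $z-n^{2/3}d\in K$. Write this vector as $\sum_ab_aq(a)$ with $b\ge0$, using the generators of $K$, and play each $a$ for the duration $b_a$. Stop and declare failure if a coordinate of $z$ reaches zero, or if the new $z$ is farther than $n^{3/5}$ from $n^{2/3}d$.

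Without the stopping rule, each inventory would fall by a Poisson amount of mean at most $n$. Since all $d_j\ge4\eta$, (8) bounds the probability of failure by $Ce^{-cn^{1/5}}$. On success, the new $z$ has the required property and norm at most $n/2$.

At most one round starts with $n\in(2^iN,2^{i+1}N]$. The expectation in the lemma is therefore at most
$$\sum_{i\ge0}C\,(N+N^\theta+2^{i+1}N)\,e^{-c(2^iN)^{1/5}},$$
which is negligible. For the last claim, take $v^\circ=0$ and use (4). □

The second lemma shows that a small miss of a large target hardly matters.

**Lemma 4.** *Fix $\theta\ge10$, let $N$ be large, and let $0\in J$. Let $(u,v)$ be integral, with $\|u\|\le N$, $v$ central in $K_J(u)$ and $\|v\|\ge N^{\theta+1}$. For every integral $v^\circ\in[N^{10},N^\theta]^J$,*
$$f(u,v)\le(1+CN^{-3})f(u,v^\circ)+\text{a negligible term}.$$

*Proof.* Apply Lemma 3 to the target obtained by adding $2N$ to each inventory coordinate of $v^\circ$. On success, the time coordinate exceeds $v_0^\circ$ by at most $N$. Since $K_J(u)$ has nonempty interior, one of its generators is a selling action. Play it until the time coordinate equals $v_0^\circ$.

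By (4) and (8), apart from outcomes with a negligible contribution to the cost, the state is now $(u,v^\circ+d)$ with $d_0=0$ and $0\le d_j\le3N$. Write $y_j=v^\circ_j$ for the goods $j\in J$.

From this state, imitate the optimal policy for $(u,v^\circ)$. For each good $j\in J$, choose $d_j$ of its next $y_j+d_j-1$ jumps uniformly at random, and hide them from the imitated policy. The last jump is never hidden. The imitated policy therefore sees a good run out exactly when it does run out, and its actions are allowed.

Let $X$ now denote the exposure at the start of the imitation. Given $X_j$, the jumps of good $j$ other than the last occur at the order statistics of independent uniform points in $(0,X_j)$. The visible ones are thus the order statistics of $y_j-1$ such points, just as in the system started at $(u,v^\circ)$. Only the law of $X_j$ differs: its shape is $y_j+d_j$ instead of $y_j$. The likelihood ratio of the visible jump locations, relative to that system, is
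$$\Lambda=\prod_{j\in J\setminus\{0\}}\frac{X_j^{d_j}\,(y_j-1)!}{(y_j+d_j-1)!}\le\prod_{j\in J\setminus\{0\}}(X_j/y_j)^{d_j}.$$

Let $\mathcal E$ be the event that $X_j\le(1+N^{-4})y_j$ for all goods $j\in J$. On $\mathcal E$ we have $\Lambda\le(1+N^{-4})^{3mN}\le1+CN^{-3}$. The cost is a nonnegative function of the visible jump locations. Its expectation on $\mathcal E$ is therefore at most $(1+CN^{-3})f(u,v^\circ)$.

Off $\mathcal E$, some $X_j$ exceeds its mean by at least $y_jN^{-4}/2$. By (8), this has probability at most $Ce^{-cN^2}$. The cost is at most $w\cdot X$, whose second moment is polynomial in $N$. By the Cauchy–Schwarz inequality, the contribution off $\mathcal E$ is negligible. □

The third lemma shows that a large state is expensive unless it is interior to its cone.

**Lemma 5.** *Let $1\le N\le D\le M$. Let $(u,v)$ be a relaxed state with $\|u\|\le N$, $\min_jv_j\ge D$ and $v\notin\operatorname{int}K_J(u)$. Then $F(u,v)\ge c\sqrt D-CN$.*

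*Proof.* Describe each of the finitely many cones, once and for all, by finitely many inequalities $\omega\cdot z\le0$ with $\omega\ne0$. One of the vectors $\omega$ for $K_J(u)$ satisfies $\omega\cdot v\ge0$.

Any action played from $(u,v)$ onward is a generator of $K_J(u)$, or has $\rho(a)>0$, or has $q_i(a)>0$ for some $i\in I$. Generators contribute nonpositively to $\omega\cdot X_J$ in (2). Hence, on every path,
$$(\omega\cdot X_J)^+\le C\Big(\sum_a\rho(a)T_a+\sum_{i\in I}X_i\Big).$$
It remains to show that $\mathbb E(\omega\cdot X_J)^+\ge c\sqrt D$.

Suppose that $\omega_j\ne0$ for some good $j$. The coordinates of $X_J-v$ are independent and have mean zero. By Jensen's inequality,
$$\mathbb E(\omega\cdot X_J)^+\ge\tfrac12\mathbb E|\omega\cdot(X_J-v)|\ge\tfrac12|\omega_j|\,\mathbb E|X_j-v_j|\ge c\sqrt D,$$
because $X_j-v_j$ is a centered Gamma variable of shape at least $D$. Otherwise $\omega$ is a positive multiple of $e_0$, and $\omega\cdot X_J=\omega_0v_0\ge cD$. □

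**Proof of Proposition 2.** If the claim holds for one exponent, it holds for all larger ones. So it suffices to find an exponent for each $w$ and $J$. We use induction on $|J|$.

*The case $0\notin J$.* The only columns supported in $J$ are write-offs. As $K_J(u)$ has nonempty interior, all of these have zero cost, so $w_J=0$. Take $\kappa=2$. Then $\tilde v_j\ge\eta N^2$ for all $j\in J$.

The seller at $(u,\tilde v)$ can imitate any relaxed policy for $(u,v)$. He shows it the true $I$-coordinates and privately simulated $J$-coordinates. He copies its actions, except that he writes off goods in $J$ only at the end. Since $t\le N$, a good in $J$ runs out before then with negligible probability. In that event he finishes at expected cost at most $w_I\cdot u\le CN$. Thus $f(u,\tilde v)$ exceeds $F(u,v)$ by at most a negligible amount.

*The case $0\in J$.* Let $\kappa'\ge10$ be an integer exponent that works for all nonempty proper subsets of $J$. Put
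$$D=N^{10},\qquad\theta=10(\kappa')^{m+1}+1.$$
We will choose $\kappa\ge\theta$ in Step 4. Write $K(u)=K_J(u)$, and call $u$ *viable* if $K(u)$ has nonempty interior. For viable $u$ with $\|u\|\le N$, let
$$g(u)=\inf\{f(u,v^\circ):\ v^\circ\in[D,N^\theta]^J\text{ integral}\}.$$
By the choice of $\eta$, each of our cones with nonempty interior contains, for large $D'$, an integral central vector with all coordinates in $[D',CD']$. Lemma 3 therefore gives $0\le g(u)\le C_1N$.

*Step 1: if $u$ is viable, $\|u\|\le N$ and $\min_jv_j=D$, then $F(u,v)\ge g(u)-1/D$.*

Let $D_0=D$ and $D_{h+1}=D_h^{\kappa'}$. One coordinate of $v$ equals $D$, so one of the $m+1$ intervals $(D_h,D_{h+1})$, $0\le h\le m$, contains no coordinate of $v$. For this $h$, let $J'=\{j\in J:v_j\ge D_{h+1}\}$, a proper subset of $J$. The vector $u'=(u,v_{J\setminus J'})$ has norm at most $D_h\le M$, so it is integral. There are three possibilities.

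- If $J'$ is empty, then $F(u,v)=f(u,v)\ge g(u)$.
- If $K_{J'}(u')$ has empty interior, Lemma 5 gives $F(u,v)\ge cD_h^5-CD_h\ge C_1N\ge g(u)$.
- Otherwise choose an integral $\hat v$, central in $K_{J'}(u')$, with coordinates in $[D_{h+1},CD_{h+1}]$. The induction hypothesis, with $D_h$ in place of $N$, gives $F(u,v)\ge f(u',\hat v)-1/D_h$. All coordinates of $(v_{J\setminus J'},\hat v)$ lie in $[D,N^\theta]$, so $f(u',\hat v)\ge g(u)$.

*Step 2: a stopping problem for the small inventories.*

Let $\bar q(a)=\sum_{i\in I}q_i(a)$, which is at most one. Let $p$ be the smallest positive entry of any column. Call $a$ *safe* at a viable $u$ if

- $\bar q(a)>0$, and $u_i>0$ for all $i\in G(a)\cap I$; and
- the cones $K(u-e_i)$, for $i\in I$ with $q_i(a)>0$, have a common interior point.

For viable $u$ with $\|u\|\le N$, define recursively
$$W(u)=\min\Big\{g(u),\ \min_{a\text{ safe at }u}\frac{\rho(a)+\sum_{i\in I}q_i(a)W(u-e_i)}{\bar q(a)}\Big\},\tag{11}$$
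where terms with $q_i(a)=0$ are omitted. Then $0\le W\le C_1N$. We show that $W$ is nearly a lower bound for $F$ and nearly an upper bound for $f$.

*Step 3: $F(u,v)\ge W(u)-1/D$ for the state $(u,v)$ of the proposition.*

The vector $u$ is viable because $\tilde v$ is central in $K(u)$. Fix a relaxed policy, with states $(u_s,v_s)$. Let $\sigma$ be the first time at which a coordinate of $v_s$ equals $D$ or $v_s\notin\operatorname{int}K(u_s)$. No coordinate can skip the integer level $D$, so all coordinates of $v_\sigma$ are at least $D$.

For $s\le\sigma$ let $H_s=W(u_s)$, with one exception: $H_\sigma=N^4$ if $u$ jumps at $\sigma$ and $v_\sigma\notin\operatorname{int}K(u_\sigma)$. If $v_\sigma\notin\operatorname{int}K(u_\sigma)$, Lemma 5 gives $F(u_\sigma,v_\sigma)\ge N^4$. Otherwise Step 1 applies. In both cases,
$$F(u_\sigma,v_\sigma)\ge H_\sigma-1/D.$$

Almost surely, no two coordinates jump together. While $a$ is played before $\sigma$, the accumulated cost plus $H_s$ therefore has drift
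$$\rho(a)+\sum_{i\in I}q_i(a)\big(H^i-W(u_s)\big),$$
where $H^i=W(u_s-e_i)$ if $v_s\in\operatorname{int}K(u_s-e_i)$, and $H^i=N^4$ otherwise.

This drift is nonnegative. If $\bar q(a)=0$, it equals $\rho(a)$. If $a$ is safe, use (11) and $H^i\ge W(u_s-e_i)$. In the remaining case, $v_s$ cannot be interior to all the cones $K(u_s-e_i)$ with $q_i(a)>0$. The drift is then at least $pN^4-C_1N>0$.

Now $H$ is bounded, and $\sigma\le\sum_iX_i$ is integrable. So the expected cost up to $\sigma$, plus $\mathbb EH_\sigma$, is at least $W(u)$. The expected cost after $\sigma$ is at least $\mathbb EF(u_\sigma,v_\sigma)$. This proves Step 3.

*Step 4: $f(u,\tilde v)\le W(u)+CN^{-2}$.*

Follow the minimizers in (11). A *move* plays the minimizing safe action until $u$ jumps. We stop when $g$ attains the minimum. The expected cost of the moves, plus the expected value of $g$ at stopping, is $W(u)$. There are at most $mN$ moves.

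Call a move *risky* if $u_i=1$ and $q_i(a)>0$ for some $i\in I$. Only a risky move can change the cone $K(u)$. Each risky move exhausts a good with conditional probability at least $p$, and at most $m$ goods can be exhausted. Choose a constant $b$ so that $n_*=\lceil b\log N\rceil$ satisfies
$$\mathbb P(\text{at least }n_*\text{ risky moves})\le\mathbb P(\operatorname{Bin}(n_*,p)\le m)\le N^{-3}.$$
Let $R_h=2N^{\theta+1}(4/\eta)^{n_*-h}$ for $0\le h\le n_*$. Since $R_0$ is polynomial in $N$, we can fix an integer $\kappa\ge\theta$ with $N^\kappa\ge R_0$ for large $N$.

The true seller starts at $(u,\tilde v)$ and makes these moves. Before the first move, and before each later risky move, he *repositions*. Since the coming action $a$ is safe, there is a vector $d$ of norm one whose $4\eta$-ball lies in every $K(u-e_i)$ with $q_i(a)>0$. This ball also lies in the larger cone $K(u)$. At the $h$th repositioning he applies Lemma 3 with the target $R_hd$, rounded down in the inventory coordinates. This has zero cost and leaves $u$ unchanged.

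He interrupts the procedure, and continues optimally, in any of three events:

1. a repositioning fails;
2. the moves, taken together, lower some coordinate of $v$ by $N^2$;
3. more than $n_*$ repositionings are required.

Between a successful $h$th repositioning and the next one, $v$ stays within $2N^2$ of $R_hd$. The ball of radius $4\eta R_h$ about $R_hd$ stays in the current cone, whatever the outcomes of the moves. Hence $v$ is positive and central in the current cone, and $\|v\|\ge R_h/2\ge N^{\theta+1}$. So all moves are allowed. The next target has norm at most $R_{h+1}=\eta R_h/4\le\eta\|v\|/2$, as Lemma 3 requires. The same holds for the first target, since $\|\tilde v\|\ge R_0$.

Event 1 contributes a negligible expected cost, by Lemma 3 and (4). Event 2 has negligible probability. Indeed, the moves last for at most $mN$ exponential times of mean at most $1/p$. Their total exceeds $N^2/2$ with negligible probability, and (8) bounds the jumps in a duration of $N^2/2$. Event 3 has probability at most $N^{-3}$. In events 2 and 3 the vector $v$ is still central, so the remaining expected cost is at most $C_1N$. Interruptions therefore add at most $CN^{-2}$ in total.

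If the procedure stops without interruption at $(u',v')$, then $v'$ is central and $\|v'\|\ge N^{\theta+1}$. Lemma 4 and $g\le C_1N$ give $f(u',v')\le g(u')+CN^{-2}$. This proves Step 4.

Steps 3 and 4 give $f(u,\tilde v)\le F(u,v)+N^{-10}+CN^{-2}$, which is at most $F(u,v)+1/N$ for large $N$. □

## Appendix C: Proofs of the Main Results

**Proof of Proposition 3.** Put $M=\ell$ and $\mu=N^{10\kappa}$. Since $\|u\|\le M$, the state in (5) has the form $\bar x=(u,\bar v)$. All coordinates of $\bar v$ are at least $M$.

We first show that, for $Y=X_J$ or $Y=\bar v$,
$$\mathbb P(\delta(Y)\le z)\le Cz/\sqrt\mu\qquad\text{for all }z\ge0.\tag{12}$$
The inventory coordinates of $Y$ are independent, and each is a constant plus a Gamma variable of shape at least $\mu/2$. Their densities are thus at most $C/\sqrt\mu$. This handles every wall whose normal has a nonzero inventory coordinate. The only other possible wall is $\{v_0=0\}$, which is at distance at least $\mu$. This proves (12). In particular, $B(Y)$ is defined almost surely.

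Fix $B$ and take $w=w^B$. Since $u$ is positive, $\operatorname{cone}(B)\subseteq K_J(u)$. For $v'\in\operatorname{cone}(B)$, at true and relaxed states respectively,
$$V(u,v')-\varphi(v')=w_I\cdot u-f(u,v'),\qquad V_M(u,v')-\varphi(v')=w_I\cdot u-F(u,v').$$
Lemma 3 now gives $|\psi_B|\le CN$. Proposition 2 gives $V_M(u,\bar v)\le\varphi(\bar v)+\psi_{B(\bar v)}+1/N$.

*Upper bound.* The vector $\xi=X_J-\bar v$ is independent of $\bar v$, has mean zero, and satisfies $\mathbb E\|\xi\|^2\le CM$. By (5),
$$V(x)\le\mathbb E\big[\varphi(\bar v)+w_J^{B(\bar v)}\cdot\xi+\psi_{B(\bar v)}\big]+1/N.$$
If $\|\xi\|<\delta(\bar v)$, the bracket equals $\varphi(X_J)+\psi_{B(X_J)}$, by Lemma 2(iii). Otherwise the two differ by at most $C(\|\xi\|+N)$. Conditioning on $\xi$ and using (12), we obtain
$$V(x)\le\Psi+\frac1N+\frac{C\,\mathbb E[(\|\xi\|+N)\|\xi\|]}{\sqrt\mu}\le\Psi+\frac1N+\frac{CM}{\sqrt\mu}\le\Psi+\frac2N.$$

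*Lower bound.* By Proposition 1(i),
$$V_{\pi_\ell}(x)\ge\mathbb E\varphi(X_J)+\mathbb E\big[V(u^+,v^+)-\varphi(v^+)\big]-\bar r\,\mathbb E[\nu\mathbb I_{\{\nu>\ell\}}].$$
The last term is negligible by Lemma 1. On the event of Proposition 1(ii), $u^+=u$, the vector $v^+$ is central in $\operatorname{cone}(B(X_J))$, and $\|v^+\|\ge N^\kappa$. The bracket is then at least $\psi_{B(X_J)}$.

The complementary event has probability at most $C\ell/\sqrt\mu$, by (12) and Lemma 1. On it, the bracket is at least $-\bar r\ell\ge\psi_{B(X_J)}-C\ell$. Hence
$$V_{\pi_\ell}(x)\ge\Psi-C\ell^2/\sqrt\mu=\Psi-CN^{-\kappa}\ge\Psi-1/N.\qquad\square$$

**Proof of Theorem 1.** The case $t=0$ is trivial. Deleting goods without stock produces one of finitely many catalogs, so we may assume that $x=(t,y)$ is positive.

Let $\gamma_0=(10\kappa)^{-(m+2)}$, $N_0=\lfloor L^{\gamma_0}\rfloor$ and $N_{h+1}=N_h^{10\kappa}$. Then $N_{m+2}\le L$. One of the $m+2$ intervals $(N_h,N_{h+1})$, $0\le h\le m+1$, contains none of the $m+1$ coordinates of $x$. For this $h$, let $J=\{i:x_i\ge N_{h+1}\}$.

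If $J$ is empty, then $\|x\|\le L$ and $\pi_L$ is optimal. Otherwise Proposition 3 applies with $N=N_h$ and $\ell=N_h^{2\kappa}\le L$. The policy $\pi_L$ agrees with $\pi_\ell$ until it switches to the optimal policy, so $V_{\pi_L}(x)\ge V_{\pi_\ell}(x)$. Therefore
$$V(x)-V_{\pi_L}(x)\le3/N_h\le3/N_0\le L^{-\gamma_0/2}$$
for large $L$. This proves (6), and (7) follows. □

**Proof of Theorem 2.** In this proof, constants may also depend on $x^0=(\lambda T,Q)$. Take $J=\{0,\dots,m\}$, so that $\varphi=\Phi$.

Fix $B$ and let $w=w^B$. Take two integral vectors that are central in $\operatorname{cone}(B)$ and have norms at least $N^\kappa/\eta$. All their coordinates are at least $N^\kappa$. Apply Proposition 2 in both directions, with $M$ larger than all these coordinates. It shows that their values of $f$ differ by at most $1/N$. Hence $f(\tilde v)$ has a limit $c_B$ as $\|\tilde v\|\to\infty$ through such vectors, and $|f(\tilde v)-c_B|\le C\|\tilde v\|^{-1/\kappa}$. It follows that $|\psi_B+c_B|\le C/N$.

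Let $\gamma'=1/(10\kappa)$. Proposition 3 with $N=\lfloor(k\min_ix_i^0)^{\gamma'}\rfloor$ gives
$$V^{k*}=\mathbb E[\Phi(X)-c_{B(X)}]+O(k^{-\gamma'}).$$

By linear programming duality, for all small $z$,
$$\Phi(x^0+z)=R^*+\Phi'(z),\qquad\text{where }\Phi'(z)=\min_{w\in W^*}w\cdot z.$$
The set $W^*$ is bounded because $x^0$ is positive, so $\Phi'$ is Lipschitz. A small ball about $x^0$ meets only walls that pass through $x^0$. Within this ball and off the walls, $c_{B(x^0+z)}$ thus equals a bounded function $\chi(z)$ that depends only on the direction of $z$.

Write $X=kx^0+\sqrt k\,\zeta^k$. By Lemma 2(i), $B(X)=B(X/k)$. By (8), $X/k$ leaves the small ball with exponentially small probability. Hence
$$V^{k*}=kR^*+\sqrt k\,\mathbb E\Phi'(\zeta^k)-\mathbb E\chi(\zeta^k)+O(k^{-\gamma'}).$$

We now use the local Edgeworth expansion for i.i.d. summands with a bounded density and a finite fourth moment (Petrov, 1975, Chapter VII). For exponential summands it states that the density of $(\Gamma_i(n)-n)/\sqrt n$ is
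$$\frac{e^{-z^2/2}}{\sqrt{2\pi}}\Big(1+\frac{z^3-3z}{3\sqrt n}\Big)+O\Big(\frac1{n(1+z^4)}\Big),$$
uniformly in $z$. Let $\zeta=(0,\sqrt{Q_1}Z_1,\dots,\sqrt{Q_m}Z_m)$. Multiplying the $m$ densities, with $n=kQ_i$, gives $\mathbb E\chi(\zeta^k)=\mathbb E\chi(\zeta)+O(k^{-1/2})$ and
$$\mathbb E\Phi'(\zeta^k)=\mathbb E\Phi'(\zeta)+\sum_{i\in\mathcal M}\frac{\mathbb E[\Phi'(\zeta)(Z_i^3-3Z_i)]}{3\sqrt{kQ_i}}+O(1/k).$$
By the symmetry of $\zeta$, $\mathbb E\Phi'(\zeta)=-\alpha$. The theorem follows with
$$\beta=\mathbb E\chi(\zeta)-\sum_{i\in\mathcal M}\frac{\mathbb E[\Phi'(\zeta)(Z_i^3-3Z_i)]}{3\sqrt{Q_i}}.\tag{13}$$
□

**Proof of Proposition 4.** The sets $\{1\}$, $\{1,2\}$ and $\{2\}$ have revenue rates $5/2$, $7/3$ and $1$. At $(12,5,12)$, the fluid solution offers each of the first two sets for 6 time units and writes off 10 units of good 2. The unique dual solution is $w=(2,1,0)$, and $R^*=29$. By Theorem 2, $V^{k*}\ge29k-C$.

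If $t\le2$ and $y_1\ge1$, the only set used by an optimal fluid solution is $\{1\}$. So $\pi$ offers $\{1\}$ in these states. In the maximum in (1), the value of $\{1,2\}$ minus that of $\{1\}$ is
$$(\Delta_1V-2\Delta_2V-1)/6.$$

Let $y_1=1$ and $y_2\to\infty$. Uniformly for $t\in[1,2]$, we have $\Delta_2V\to0$ and $V(t,0,y_2)\le t$. Offering $\{1\}$ until it sells, and then $\{2\}$, earns $t+3(1-e^{-t/2})-o(1)$. Thus $\Delta_1V\ge3(1-e^{-1/2})-o(1)$, and $3(1-e^{-1/2})>1.18$. For large $y_2$, offering $\{1\}$ therefore falls short of the maximum in (1) by at least $0.02$.

By Dynkin's formula, the loss of a policy is the expected time integral of its shortfall in (1). It remains to show that these states are visited with probability bounded away from zero.

We may assume that $V^{k*}-V^k_\pi\le1$. Then the expected cost of $\pi$ is at most a constant $C_0$. Let $t_1=2C_0+2$, and let $y$ be the inventory when the remaining time is $t_1$. Then $\mathbb Ef(t_1,y)\le C_0$, so $f(t_1,y)<t_1$ with probability at least $1/2$.

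Here $f(t,y)=2t+y_1-V(t,y)$. This is always at least $y_1-t/2$, and it is at least $t$ when $y_1=0$. Hence $1\le y_1\le3t_1/2$ with probability at least $1/2$. Given such a $y_1$, the following three events occur together with probability at least a positive constant:

- nobody arrives while $t\in[2,t_1]$;
- exactly $y_1-1$ customers arrive while $t\in[3/2,2]$, and all of them buy good 1;
- nobody arrives while $t\in[1,3/2]$.

Total sales of good 2 are dominated by a Poisson variable of mean $6k$. So, with probability tending to one uniformly in $\pi$, at least $k$ units of good 2 remain throughout. With probability bounded away from zero, the shortfall is therefore at least $0.02$ for all $t\in[1,3/2]$. □
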